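\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\osc}{\operatorname{osc}}

\title{The Exchange Rate between Precision and Sample Size for Smooth Lacunary Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One observation from the lacunary product $\prod_{t\ge1}p(b^{t-1}u)$, recorded to $m$ digits in base $b$, is compared in Le Cam's sense with $n$ independent observations from the density $p$. The density is bounded away from zero, piecewise H\"older of order $\beta>1/2$, and balanced so that the product is normalized. Over a fixed bounded convex class of such densities with nonempty interior, reproducing the sample takes $n^{1+\gamma_++o(1)}$ digits, whereas the sample reproduces only $n^{1-\gamma_-+o(1)}$ digits. Both exponents $\gamma_\pm$ are positive and are determined by a pressure equation. Between the two thresholds the experiments are incomparable. The exchange rate becomes linear within supremum distance of order $1/\log n$ from the uniform density, and its exact constants are found in that window. For testing uniformity against these alternatives, one digit is asymptotically worth one observation: every test in either experiment can be matched in the other, with the amount of data increased by a factor $1+o(1)$.
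\end{abstract}

\noindent\textbf{Keywords:} Single-observation inference; Le Cam deficiency; uniformity testing; lacunary products; topological pressure.

\section{Introduction}

A number $U\in[0,1)$ that is recorded with high precision can support an asymptotic test even though it is observed only once. Fix a base $b\ge2$ and write
\[
U=\sum_{t\ge1}D_tb^{-t},\qquad U_m=\sum_{t=1}^mD_tb^{-t},\qquad \sigma u=bu \bmod 1 .
\]
\citet{ferrari} tests uniformity by averaging harmonics over the points $U_m,\sigma U_m,\dots,\sigma^{m-1}U_m$. The limits obtained, central chi-square under the null and noncentral under local tilts, are those of a smooth test on $m$ independent observations. That paper closes by suggesting that precision can replace sample size when structure is repeated across scales, and it asks for optimal and adaptive procedures and for a treatment of several observations. The present work determines when this replacement is possible, and at what rate, in a nonparametric model with the same smooth structure at every scale.

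Call a density $p$ on $[0,1)$ \emph{balanced} if $\sum_{y=0}^{b-1}p\{(y+x)/b\}=b$ for all $x\in[0,1)$. In Fourier terms, $p$ has no harmonics at nonzero multiples of $b$. In particular, any positive function $1+H$ is balanced when $H$ combines the harmonics of orders $1,\dots,b-1$ used by \citet{ferrari}. For balanced $p$, each finite product below is a probability density, and under the assumptions of Section~\ref{sec:model} the weak limit
\begin{equation}\label{eq:mu}
\mu_p(du)=\lim_{k\to\infty}\prod_{t=1}^kp(\sigma^{t-1}u)\,du
\end{equation}
exists. These laws are the $g$-measures of \citet{keane}, and $p=1$ gives the uniform law. The two experiments to be compared are
\[
\cE_m:\ \text{observe $U_m$, where }U\sim\mu_p;\qquad
\cF_n:\ \text{observe $n$ independent draws from }p .
\]
For experiments $\cE=(P_p)$ and $\cF=(Q_p)$ indexed by a class $\cP$, the deficiency of \citet{lecam} is
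\[
\delta(\cE,\cF)=\inf_K\sup_{p\in\cP}\sup_A|KP_p(A)-Q_p(A)|\in[0,1],
\]
where $K$ ranges over Markov kernels that do not depend on $p$. For losses in $[0,1]$, any risk function attainable in $\cF$ is attainable in $\cE$ up to $\delta(\cE,\cF)$. A small deficiency therefore means that $\cE$ can replace $\cF$ in all such decision problems at once.

The main result, Theorem~\ref{thm:main}, locates the precisions at which the two deficiencies pass between $0$ and $1$. For a fixed convex class with nonempty interior, bounded in H\"older norm of order $\beta>1/2$ and bounded away from zero, they are $n^{1+\gamma_++o(1)}$ and $n^{1-\gamma_-+o(1)}$, where
\begin{equation}\label{eq:intro}
\gamma_\pm=\sup_{p\in\cP}\ \sup_\nu\ \frac{\mp\int\log p\,d\nu}{(1+2\beta)\log b-h(\nu)}>0 .
\end{equation}
Here $\nu$ ranges over stationary laws of digit sequences and $h(\nu)$ is the entropy rate. Thus no constant number of digits per observation suffices for general inference. For the problem of testing uniformity, on the other hand, Theorem~\ref{thm:test} shows that the exchange is one for one. This carries the optimal and adaptive tests for independent samples over to a single observation.

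Nonparametric comparison of experiments was developed by \citet{brownlow} and \citet{nussbaum}, with the same restriction to smoothness above $1/2$. \citet{brownzhang} and \citet{ray} bound deficiencies from below through the recovery of many small perturbations, a device that is also used here. For dependent data, the closest results are the equivalence theorems of \citet{grama} for autoregression and of \citet{dalalyan} for ergodic diffusions. Their stationary laws have densities, whereas $\mu_p$ is singular for $p\ne1$, and this is the source of the exponents in \eqref{eq:intro}.

Exchange rates between data sources have been studied in other forms. \citet{mu} obtain linear rates for repeated experiments with two hypotheses. Under covariate shift, \citet{kpotufe} and \citet{pathak} show that a mismatch between small-ball probabilities changes minimax rates by a power of the sample size. The same mechanism acts here, but the comparison covers every decision problem, and the design points are themselves made of the responses. \citet{herbst} ask how many digits of an absolutely continuous variable are needed before the remainder is nearly uniform. In model \eqref{eq:mu}, by contrast, every digit carries information.

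\section{Precision versus Sample Size}

\subsection{The Digits as a Regression Experiment}\label{sec:model}

For balanced $p$, the numbers
\[
g_p(y\mid x)=b^{-1}p\{(y+x)/b\},\qquad y=0,\dots,b-1,
\]
form a probability vector. Fix $\beta>1/2$ and $L>1$, and let $r$ be the largest integer below $\beta$. The $C^\beta[0,1]$ norm is the largest supremum norm of the derivatives of orders $0,\dots,r$, plus the $(\beta-r)$-H\"older constant of the $r$th derivative. Put
\[
\|f\|_\beta=\max_y\|f\{(y+\cdot)/b\}\|_{C^\beta[0,1]},\qquad
\cH=\{p\text{ balanced}:\ \|p\|_\beta\le L,\ p\ge1/L\}.
\]
Jumps at multiples of $1/b$ are allowed. Balls and interiors refer to $\|\cdot\|_\beta$ within the affine space of balanced functions.

A draw from $p$ can be written as $(Y+X)/b$, where $X$ is uniform and $Y$ has conditional law $g_p(\cdot\mid X)$. The digits of $U$, read from right to left, are generated by the Markov chain
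\begin{equation}\label{eq:chain}
x\longmapsto(Y+x)/b,\qquad Y\sim g_p(\cdot\mid x).
\end{equation}
Both experiments thus regress a digit on a point of $[0,1)$. In $\cF_n$ the points follow Lebesgue measure, and in $\cE_m$ they follow $\mu_p$.

A \emph{cell} of level $k$ is an interval $I=[ib^{-k},(i+1)b^{-k})\subset[0,1)$, and $|I|=b^{-k}$. Write $S_k\psi=\sum_{t<k}\psi\circ\sigma^t$. The following estimates are standard \citep{bowen75}. A proof is included to make their uniformity clear.

\begin{lemma}[Cell probabilities]\label{lem:gibbs}
For $p\in\cH$, the limit \eqref{eq:mu} exists and is the stationary law of \eqref{eq:chain}. There are $c,C>0$ and $\varrho<1$, depending only on $b,\beta,L$, such that the following hold for $p,p'\in\cH$, every cell $I$ of level $k$, and $j\ge0$.
\begin{enumerate}[label=(\alph*),nosep]
\item From any starting point in $[0,1)$, the chain is in $I$ after $k+j$ steps with probability $\mu_p(I)e^{\theta}$, where $|\theta|\le C\varrho^j$.
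\item If $\|\log p\|_\infty\le\varepsilon$ and $u\in I$, then $|\log\{\mu_p(I)/|I|\}-S_k\log p(u)|\le C\varepsilon(1+|\log\varepsilon|)$.
\item Each subcell of level $k+1$ carries a fraction in $[c,1-c]$ of $\mu_p(I)$.
\item $|\log\mu_p(I)-\log\mu_{p'}(I)|\le(k+j)\|\log p-\log p'\|_\infty+C\varrho^j$.
\end{enumerate}
\end{lemma}

\subsection{The Exchange Rate}

Regard $\log p$ as the continuous function $\log\{b\,g_p(y_1\mid 0.y_2y_3\cdots)\}$ of a digit sequence. For continuous $\psi$, the pressure is $\Pi(\psi)=\lim_k k^{-1}\log\sum_I\sup_Ie^{S_k\psi}$, where the sum is over cells of level $k$. The variational principle \citep[Theorem~9.10]{walters} states that
\[
\Pi(\psi)=\sup_\nu\Big\{h(\nu)+\int\psi\,d\nu\Big\},
\]
with $\nu$ ranging over stationary laws. For a sign $s=\pm1$ and $\cP\subset\cH$, define
\[
B=(1+2\beta)\log b,\qquad
\gamma_s(p)=\sup_\nu\frac{-s\int\log p\,d\nu}{B-h(\nu)},\qquad
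\gamma_s(\cP)=\sup_{p\in\cP}\gamma_s(p).
\]
By the variational principle, for $\gamma>0$,
\begin{equation}\label{eq:bowen}
\Pi(-s\gamma^{-1}\log p)\le B\quad\text{if }\gamma\ge\gamma_s(p),\qquad\text{with equality if }\gamma=\gamma_s(p).
\end{equation}
This is an equation of the type that \citet{bowen79} used for Hausdorff dimension.

Taking for $\nu$ the uniform law when $s=+1$, and $\mu_p$ when $s=-1$, shows by Jensen's inequality that $\gamma_\pm(p)>0$ unless $p=1$. Since $0\le h(\nu)\le\log b$, and $\Pi(\log p)=\log b$ by Lemma~\ref{lem:gibbs}(b), we also have
\begin{equation}\label{eq:lip}
|\gamma_s(p)-\gamma_s(p')|\le\frac{\|\log p-\log p'\|_\infty}{2\beta\log b},\qquad
\gamma_-(p)\le\frac1{1+2\beta}.
\end{equation}

The parameter class $\cP_n\subset\cH$ may depend on $n$. With deficiencies taken over $\cP_n$, put
\[
\delta_+(m,n)=\delta(\cE_m,\cF_n),\qquad
\delta_-(m,n)=\delta(\cF_n,\cE_m),\qquad
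\lambda_n=1+\log n\,\sup_{p\in\cP_n}\|\log p\|_\infty .
\]

\begin{theorem}[Exchange rate]\label{thm:main}
Let $\beta>1/2$, let $\cP_n\subset\cH$ be nonempty, and let $m=m_n$. Fix $s=\pm1$ and $\eta>0$.
\begin{enumerate}[label=(\alph*)]
\item If $s\log(m/n)\ge\gamma_s(\cP_n)\log n+\eta\lambda_n$, then $\delta_s(m,n)\to0$.
\item Suppose that $\cP_n$ is convex and contains a ball of radius $n^{-o(1)}$. If $s\log(m/n)\le\gamma_s(\cP_n)\log n-\eta\lambda_n$, then $\delta_s(m,n)\to1$.
\end{enumerate}
\end{theorem}

Fix a tolerance $\alpha\in(0,1)$. Let $m^*(n)$ be the least $m$ with $\delta_+(m,n)\le\alpha$, that is, the precision needed to reproduce the sample. Let $m_*(n)$ be the largest $m$ with $\delta_-(m,n)\le\alpha$, the precision that the sample can reproduce. For classes as in (b), the theorem gives
\begin{equation}\label{eq:rate}
\log\frac{m^*(n)}n=\gamma_+(\cP_n)\log n+o(\lambda_n),\qquad
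\log\frac{m_*(n)}n=-\gamma_-(\cP_n)\log n+o(\lambda_n).
\end{equation}

\begin{corollary}[Fixed classes]\label{cor:fixed}
If $\cP\subset\cH$ is fixed and convex with nonempty interior, then $\gamma_\pm=\gamma_\pm(\cP)>0$ and
\[
m^*(n)=n^{1+\gamma_++o(1)},\qquad m_*(n)=n^{1-\gamma_-+o(1)}.
\]
If $\log m/\log n$ converges to a point of $(1-\gamma_-,1+\gamma_+)$, both deficiencies tend to one.
\end{corollary}

The formula has the following interpretation. About $e^{kh(\nu)}$ cells of level $k$ are typical for $\nu$. Smoothness permits a perturbation of height $b^{-\beta k}$ on each of them, and the sample holds information of order $ne^{-k\{B-h(\nu)\}}$ about these perturbations in total. They matter up to level $k=\log n/\{B-h(\nu)\}$. On each such cell, the digits provide $(m/n)\exp(k\int\log p\,d\nu)$ times as many design points as the sample. The digits can replace the sample when this ratio exceeds one for every $\nu$, and the sample can replace the digits when it is below one for every $\nu$.

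\subsection{Behavior near Uniformity}

When $\lambda_n$ is bounded, \eqref{eq:rate} determines $m^*$ and $m_*$ up to a factor $1+o(1)$.

\begin{corollary}[The linear window]\label{cor:window}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item Let $\cP\subset\cH$ be fixed and convex with nonempty interior, and let $\cP_n=\{1+f/\log n:1+f\in\cP\}$. Then
\[
\frac{m^*(n)}n\to e^{\Gamma_+},\qquad\frac{m_*(n)}n\to e^{-\Gamma_-},\qquad
\Gamma_\pm=\sup_{1+f\in\cP}\sup_\nu\frac{\mp\int f\,d\nu}{B-h(\nu)} .
\]
\item Let $\cP_n=\{p\in\cH:\|p-1\|_\infty\le\epsilon_n\}$, where $\epsilon_n\le1$ and $\epsilon_n=n^{-o(1)}$. Each of the relations $m^*(n)\sim n$ and $m_*(n)\sim n$ holds if and only if $\epsilon_n\log n\to0$.
\end{enumerate}
\end{corollary}

Alternatives outside this window are easy to detect in both experiments. For testing uniformity, the one-for-one exchange therefore extends to all of $\cH$.

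\begin{theorem}[Transfer of uniformity tests]\label{thm:test}
Let $\beta>1/2$. There are integers $n'=\{1+o(1)\}n$ with the following property. For any tests $\varphi_n$ of $p=1$ based on $n$ independent observations, there are randomized tests $\tilde\varphi_n$ based on $U_{n'}$ such that
\[
\E_1\tilde\varphi_n\le\E_1\varphi_n+o(1),\qquad
\inf_{p\in\cH}(\E_p\tilde\varphi_n-\E_p\varphi_n)\ge-o(1).
\]
The same holds when $\varphi_n$ is based on $U_n$ and $\tilde\varphi_n$ on $n'$ independent observations.
\end{theorem}

For example, the adaptive tests of \citet{ingster} and \citet{fromont} detect alternatives of unknown smoothness $\beta'$ at $L^2$ distance of order $(\sqrt{\log\log n}/n)^{2\beta'/(4\beta'+1)}$. For alternatives in $\cH$, they yield single-observation tests with the same guarantee, with the number of digits in place of $n$. The converse part of the theorem transfers upper bounds on power over subsets of $\cH$, so nothing is lost to first order by proceeding in this way.

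\subsection{Several Observations}

Once each observation is recorded to more than logarithmic precision, the thresholds depend only on the total number of digits.

\begin{theorem}[Pooling]\label{thm:pool}
Theorem~\ref{thm:main} remains true if $\cE_m$ consists of $q=q_n$ independent draws from $\mu_p$, each recorded to $m/q$ digits, provided that $\log m\asymp\log n$ and $m/(q\log n)\to\infty$.
\end{theorem}

\section{Examples}

In both examples $\cP_n$ is the ball of radius $1/\log n$ about a fixed $p_0$, and $L$ is large. By \eqref{eq:lip} and \eqref{eq:rate}, $m^*(n)=n^{1+\gamma_+(p_0)+o(1)}$ and $m_*(n)=n^{1-\gamma_-(p_0)+o(1)}$.

\subsection{Nearly Independent Biased Digits}

Let $g_{p_0}(y\mid x)=\pi_y>0$ with $\pi$ nonuniform, so that the digits are independent under $p_0$. Equation \eqref{eq:bowen} becomes
\[
\sum_{y=0}^{b-1}(b\pi_y)^{\mp1/\gamma_\pm}=b^{1+2\beta}.
\]
For $b=2$, $\beta=1$ and $\pi=(1/4,3/4)$, the roots are $\gamma_+\approx0.34$ and $\gamma_-\approx0.20$. Roughly $n^{1.34}$ bits are needed to reproduce $n$ observations, and these observations reproduce roughly $n^{0.80}$ bits.

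\subsection{A Single Harmonic}

Let $p_0(u)=1+a\cos2\pi u$ with $0<a<1$, and let $b$ be odd. Then $\mu_{p_0}$ is a classical Riesz product. The extremes of $p_0$ occur at the fixed points $0$ and $1/2$ of $\sigma$. Taking for $\nu$ the point masses there, and using $h(\nu)\le\log b$ for the upper bound, gives
\[
\frac{|\log(1\mp a)|}{(1+2\beta)\log b}\le\gamma_\pm(p_0)\le\frac{|\log(1\mp a)|}{2\beta\log b}.
\]
Hence $\gamma_+(p_0)\to\infty$ as $a\to1$, while $\gamma_-(p_0)$ stays bounded. Without a lower bound on $p$, no fixed power of $n$ is enough precision to reproduce the sample.

\section{Conclusion}

For positive lacunary products of smoothness $\beta>1/2$, the value of a digit depends on the statistical task. In testing uniformity it equals that of an independent observation. When all decision problems over a fixed nonparametric class are considered, conversion in either direction loses a power of the sample size, because the shifts of one observation visit some regions much more often than others.

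Several questions remain. The results assume a known base and the same profile at every scale, and they do not cover $\beta\le1/2$. Near uniformity they allow a vanishing fraction of additional data, so they do not assert asymptotic equivalence at exactly $m=n$. For fixed classes, the factors $n^{o(1)}$ at the thresholds are not identified.

\section*{Proofs}

Constants $c,C>0$ may change from line to line. After the proof of Lemma~\ref{lem:gibbs}, they may also depend on $\eta$ and on bounds for $\log m/\log n$, and $n$ is taken large. ``With high probability'' means with probability tending to one uniformly in the parameter.

\subsection*{Proof of Lemma \ref{lem:gibbs}}

Let $u_I(x)$ be the point of $I$ that $\sigma^k$ maps to $x$. The chain started at $x$ is in $I$ after $k$ steps with probability $F_I(x)=|I|\exp\{S_k\log p(u_I(x))\}$. The functions $\log g_p(y\mid\cdot)$ are uniformly $1/2$-H\"older, so
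\begin{equation}\label{eq:dist}
|\log F_I(x)-\log F_I(x')|\le\sum_{t\ge0}\min\{2\varepsilon,\ Cb^{-t/2}|x-x'|^{1/2}\}.
\end{equation}
The laws of the first $j$ digits generated from $x$ and from $x'$ are therefore within $\min\{1-c,C|x-x'|^{1/2}\}$ in total variation, for every $j$. If $\mathsf P$ is the transition operator and $[F]$ is the $1/2$-H\"older constant of $F$, it follows that
\[
[\mathsf P^jF]\le b^{-j/2}[F]+C\osc F,\qquad
\osc\mathsf P^jF\le b^{-j/2}[F]+(1-c)\osc F .
\]
For a large fixed $j$, the operator $\mathsf P^j$ thus contracts the seminorm $[F]+(2C/c)\osc F$ by the factor $1-c/2$. So the chain has a unique stationary law, to which it converges geometrically on H\"older functions. From a uniform start, its density after $k$ steps is the product in \eqref{eq:mu}, and the stationary law is $\mu_p$.

Stationarity gives $\mu_p(I)=\int F_I\,d\mu_p$, and (b) follows from \eqref{eq:dist}. Part (c) follows from (b) with $\varepsilon=\log L$. The function $F_I/\mu_p(I)$ is bounded above and below and has bounded H\"older constant, so the contraction gives (a). Finally, the probabilities of a path of $k+j$ steps under $p$ and $p'$ differ by a factor at most $\exp\{(k+j)\|\log p-\log p'\|_\infty\}$, and (d) follows from (a). \qed

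\subsection*{Reduction to Sequential Designs}

Let $\pi_p$ be either $\mu_p$ or Lebesgue measure, and let $\log N\asymp\log n$. A \emph{record} of length $N$ with occupation law $\pi_p$ is an experiment $(X_i,Y_i)_{i\le N}$ with two properties.
\begin{enumerate}[label=(R\arabic*)]
\item Given $X_i$ and all earlier pairs, $Y_i$ has law $g_p(\cdot\mid X_i)$.
\item With high probability, for all cells $I$ and all intervals of indices $A$,
\[
\big|\#\{i\in A:X_i\in I\}-|A|\pi_p(I)\big|\le|A|\pi_p(I)/\log n+\log^5n .
\]
\end{enumerate}
The record is \emph{autonomous} if the law of $X_i$ given the earlier pairs does not depend on $p$.

\begin{lemma}\label{lem:record}
The experiment $\cF_n$ is an autonomous record with Lebesgue occupation law. For $\cE_m$ as in Theorem~\ref{thm:pool}, there are records $\cR^{\rm up}$ and $\cR^{\rm low}$, of lengths $\{1+o(1)\}m$ and occupation law $\mu_p$, such that $\cR^{\rm up}$ is autonomous and, over $\cH$,
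\[
\delta(\cR^{\rm up},\cE_m)\to0,\qquad\delta(\cE_m,\cR^{\rm low})\to0 .
\]
\end{lemma}

\begin{proof}
Let $j=\lceil C_0\log n\rceil$ with $C_0$ large. Let $\cR^{\rm up}$ be the chain \eqref{eq:chain}, started at $0$ and run for $m+qj$ steps. Fix a cell $I$ of level at most $j$ and any deterministic set $A$ of times. Discard the first $2j$ times and split the rest of $A$ into residue classes modulo $2j$. By Lemma~\ref{lem:gibbs}(a), the number of visits to $I$ in each class lies stochastically between two binomial variables with success probabilities $\mu_p(I)\{1+O(\varrho^j)\}$. By Bernstein's inequality, the total count differs from $|A|\mu_p(I)$ by at most $|A|\mu_p(I)/\log n+C\log^4n$, except with probability $e^{-c\log^2n}$. A union bound covers all these cells and polynomially many sets $A$. Any deeper cell lies in a cell of level $j$, whose mass is at most $1/m$ by Lemma~\ref{lem:gibbs}(c). This proves (R2). The same argument applies to $\cF_n$.

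Divide the generated digits into $q$ blocks of length $m/q$, each preceded by a gap of $j$ digits. By Lemma~\ref{lem:gibbs}(a), the reversed blocks have a joint law within $Cq\varrho^j=o(1)$ of that of $\cE_m$.

Conversely, read each observation of $\cE_m$ from right to left. After the first $j$ digits, let $Y_i$ be the current digit and $X_i$ the number in $[0,1)$ formed by the recorded digits to its right. Under $\mu_p$, the law of $D_t$ given $\sigma^tU$ is $g_p(\cdot\mid\sigma^tU)$. The conditional law of $Y_i$ is therefore within $Cb^{-j/2}$ of $g_p(\cdot\mid X_i)$. Replacing it by exactly this law defines $\cR^{\rm low}$, at a cost of $Cmb^{-j/2}=o(1)$ in total variation. Under the two couplings just described, the $X_i$ share their first $j$ digits with the states of $\cR^{\rm up}$ at a deterministic set of times. Hence (R2) holds for $\cR^{\rm low}$.
\end{proof}

\begin{lemma}\label{lem:pilot}
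From any record with parameter in $\cP_n\subset\cH$, one can compute $\hat p\in\cP_n$ such that $\|\log\hat p-\log p\|_\infty\le(\log n)^{-3}$ with high probability.
\end{lemma}

\begin{proof}
Use the cells of level $k=\lceil\sqrt{\log n}\rceil$. By (R2) and Lemma~\ref{lem:gibbs}(c), each is visited at least $Nn^{-o(1)}$ times. By Azuma's inequality, with high probability all the sums $\sum_i1\{X_i\in I\}[1\{Y_i=y\}-g_p(y\mid X_i)]$ are at most $\sqrt N\log n$ in absolute value. The digit frequencies within cells thus estimate $g_p$ uniformly within $Cb^{-k/2}$. Take the nearest point of a finite $b^{-k}$-net of $\cP_n$ in the supremum norm.
\end{proof}

The next two propositions compare a \emph{source} record $\cR$ with a \emph{target} record $\cR'$. One has length $m$ and occupation law $\mu_p$, and the other has length $n$ and Lebesgue occupation law. Put $s=+1$ if the first of these is the source, and $s=-1$ otherwise. The \emph{supply} $a(I)$ and the \emph{demand} $d(I)$ are length times occupation mass, for the source and the target respectively. They equal $m\mu_p(I)$ and $n|I|$ in some order.

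Write $\lambda=\lambda_n$, $\varepsilon=\lambda/\log n$ and $\Delta=\varepsilon\log\log n=o(\lambda)$. For $p\in\cP_n$ we have $\|\log p\|_\infty\le\varepsilon$ and $0\le\gamma_s(p)\le C\varepsilon$. For $u$ in a cell $I$ of level $k$, Lemma~\ref{lem:gibbs}(b) gives
\begin{equation}\label{eq:ell}
\ell(I):=\log\frac{a(I)}{d(I)}=s\log\frac mn+sS_k\log p(u)+O(\Delta).
\end{equation}
In particular, $\ell$ changes by $O(\Delta)$ from a cell to a subcell of the next level. We also use the inequalities
\begin{equation}\label{eq:part}
\sum_I\inf_Ie^{S_k\psi}\le e^{k\Pi(\psi)}\le\sum_I\sup_Ie^{S_k\psi},
\end{equation}
with sums over cells of level $k$. They hold because the left side is supermultiplicative in $k$ and the right side is submultiplicative.

\subsection*{Construction of the Randomization}

\begin{proposition}\label{prop:up}
If the target is autonomous and $s\log(m/n)\ge\gamma_s(\cP_n)\log n+10\eta\lambda$ for a fixed $\eta\in(0,1/6]$, then $\delta(\cR,\cR')\to0$.
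\end{proposition}

\begin{proof}
Split the source into three consecutive parts, in proportions $\eta$, $\eta$ and $1-2\eta$. Compute $\hat p$ from the first part by Lemma~\ref{lem:pilot}. In this proof, $a$, $d$ and $\ell$ are evaluated at $\hat p$, so they are known. By Lemma~\ref{lem:gibbs}(d), with high probability $a$ and $d$ are within a factor $1+o(1)$ of their true values on all cells of level $O(\log n)$.

\medskip\noindent\emph{Step 1: two partitions.}
Let $\mathcal J$ be the partition into maximal cells with $d(J)\le n^\kappa$, where $\kappa>0$ is small. By Lemma~\ref{lem:gibbs}(c), these cells have $d(J)\ge cn^\kappa$ and levels between $c\log n$ and $C\log n$, with $c,C$ independent of small $\kappa$. Let $\beta_0=\min(\beta,1)>1/2$. We can then fix $\kappa$ so that
\begin{equation}\label{eq:fine}
\sum_{J\in\mathcal J}d(J)|J|^{2\beta_0}\le n^\kappa\max_{J\in\mathcal J}|J|^{2\beta_0-1}\le n^{-c}.
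\end{equation}

Let $\mathcal I$ be the coarser partition into maximal cells with $d(I)\le n^\kappa$ or $\ell(I)<8\eta\lambda$. Since $\ell([0,1))\ge10\eta\lambda$ and $\ell$ moves in steps of size $o(\lambda)$, every $I\in\mathcal I$ has $\ell(I)\ge7\eta\lambda$. We claim that
\begin{equation}\label{eq:coarse}
\sum_{I\in\mathcal I}d(I)|I|^{2\beta}\le n^{-c}.
\end{equation}
The cells that belong to $\mathcal J$ are covered by \eqref{eq:fine}. For the others, put $\gamma=\gamma_s(\hat p)+\eta\varepsilon\le C\varepsilon$ and $\psi=-s\gamma^{-1}\log\hat p$. On a cell of level $k$ with $\ell(I)<8\eta\lambda$, \eqref{eq:ell} gives
\[
S_k\psi\ge\log n+\frac{\eta\lambda-O(\Delta)}\gamma\ge(1+c)\log n .
\]
By \eqref{eq:bowen} and \eqref{eq:part}, there are at most $e^{kB}n^{-1-c}$ such cells. For $I\in\mathcal I$ we have $d(I)\le a(I)$, hence $d(I)\le n|I|$, and each of these cells contributes at most $ne^{-kB}$. Summing over $O(\log n)$ levels proves \eqref{eq:coarse}.

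Call $J\in\mathcal J$ \emph{direct} if $\ell(J)\ge6\eta\lambda$, and \emph{indirect} otherwise. Let $e(I)$ be the total demand of the indirect cells in $I\in\mathcal I$. Then
\begin{equation}\label{eq:few}
e(I)\le a(I)(\log n)^{-10}.
\end{equation}
If $\lambda\ge\sqrt{\log n}$, this follows from $e(I)\le d(I)\le e^{-7\eta\lambda}a(I)$. Otherwise $\varepsilon<(\log n)^{-1/2}$. Descend from $I$ to a cell of $\mathcal J$, choosing subcells with probabilities proportional to $d$. Along the descent $e^\ell=a/d$ is a martingale. The increments of $\ell$ are $O(\Delta)$, so their conditional means are $O(\Delta^2)$, and the total drift is $O(\Delta^2\log n)=o(\lambda)$. To end in an indirect cell, $\ell$ must fall by $\eta\lambda$. Azuma's inequality gives
\[
\frac{e(I)}{d(I)}\le\exp\Big(-\frac{c\lambda^2}{\Delta^2\log n}\Big)=\exp\Big(-\frac{c\log n}{(\log\log n)^2}\Big),
\]
which implies \eqref{eq:few}.

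\medskip\noindent\emph{Step 2: allocation of the source.}
The source digits are grouped into \emph{tokens}, each of which will produce at most one target digit. Attach $\lceil(1+\eta)d(J)\rceil$ direct tokens to each direct $J$, and $\lceil2e(I)\rceil$ indirect tokens to each $I\in\mathcal I$. Let $I_\tau$ be the cell of token $\tau$. For the analysis, let $g_\tau(x)$ be the Taylor polynomial of the true vector $g_p(\cdot\mid x)$ at the left endpoint of $I_\tau$. Its degree is $0$ for a direct token and $r$ for an indirect one. By \eqref{eq:fine} and \eqref{eq:coarse},
\begin{equation}\label{eq:taylor}
\sum_\tau\sup_{x\in I_\tau}|g_\tau(x)-g_p(\cdot\mid x)|^2\le n^{-c}.
\end{equation}
The entries of $g_\tau$ sum to one, and by \eqref{eq:taylor} they exceed $3/(4bL)$ on $I_\tau$.

In the third part of the source, assign the successive visits to a direct cell $J$ to its direct tokens, one visit each. Since $(1-2\eta)a(J)\ge(1+2\eta)d(J)$, (R2) shows that with high probability all these tokens are filled. If visit $i$ is assigned to $\tau$, put $w_i=1$ and $G_\tau=\mathbf e_{Y_i}$, where $\mathbf e_y$ is the $y$th coordinate vector.

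Indirect tokens use interpolation. The weights must be chosen without looking at later design points, because those points reveal the current digit. Rescale $I$ to $[0,1)$, and let $\Lambda_0,\dots,\Lambda_r$ be the Lagrange polynomials for fixed distinct nodes. Choose disjoint cells $W_0,\dots,W_r$ of a fixed level around the nodes. Take them so small that, for all $x_l\in W_l$, the operator $Q\mapsto\sum_lQ(x_l)\Lambda_l$ is within $1/2$ of the identity on polynomials of degree at most $r$, in the supremum norm.

Let $H=\lceil\log^2n\rceil$ and split the second part of the source into $H$ periods of nearly equal length. In each period, assign visits in order of arrival until every indirect token of $I$ has received $H$ visits to each $W_l$. This needs at most $3He(I)$ visits to $W_l$. Since $a(I)\ge cn^\kappa$, (R2) provides at least $ca(I)/H$. By \eqref{eq:few}, all assignments are completed with high probability. A token left incomplete in some period receives no further visits.

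Fix an indirect token $\tau$, and let $l(i)$ be the index of the cell $W_l$ containing $X_i$. Define
\[
A_vQ=\frac1H\sum_iQ(X_i)\Lambda_{l(i)},\qquad R_0=\mathrm{Id},\qquad R_v=R_{v-1}(\mathrm{Id}-A_v),
\]
where the sum is over the visits assigned to $\tau$ in period $v$. As $A_v$ is an average of operators of the above form, $\|R_v\|\le2^{-v}$. Give a visit $i$ in period $v$ the polynomial weight $w_i=H^{-1}R_{v-1}\Lambda_{l(i)}$. This weight is determined before $Y_i$ is seen. Since $R_{v-1}A_v=R_{v-1}-R_v$, summing over all visits of a completed token gives
\begin{equation}\label{eq:weights}
\sum_iw_iQ(X_i)=Q-R_HQ,\qquad\sum_i\|w_i\|_\infty^2\le C/H .
\end{equation}
Put $G_\tau(x)=\sum_iw_i(x)\mathbf e_{Y_i}$.

\medskip\noindent\emph{Step 3: the kernel.}
Generate the target sequentially. Each design point $x$ can be drawn from its correct conditional law, because the target is autonomous. If $x$ lies in a direct cell, take the next unused direct token of that cell. Otherwise take the next unused indirect token of the cell of $\mathcal I$ containing $x$. Draw the digit from the probability vector nearest to $G_\tau(x)$. If no completed token is available, output $0$. This procedure does not depend on $p$.

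\medskip\noindent\emph{Step 4: its accuracy.}
Define an \emph{ideal source} by drawing $Y_i$ from $g_\tau(X_i)$ whenever visit $i$ is assigned to $\tau$, and leaving all other conditional laws unchanged. Each token receives at most $CH^2$ visits. By the chain rule and \eqref{eq:taylor}, the Kullback--Leibler divergence between the true and ideal sources is at most $CH^2n^{-c}$. By Pinsker's inequality, we may work with the ideal source.

Condition on the first part of the source, and consider the polynomial-valued martingales
\[
M_{\tau,t}(x)=g_\tau(x)+\sum_{i\le t,\ i\text{ assigned to }\tau}w_i(x)\{\mathbf e_{Y_i}-g_\tau(X_i)\}.
\]
For an indirect token, stop the martingale when an entry first differs from that of $g_\tau$ by more than $1/(4bL)$ somewhere on $I_\tau$. Its increments are $O(1/H)$, so it remains a probability vector at every $x\in I_\tau$. For a direct token the martingale equals $g_\tau$ or $\mathbf e_{Y_i}$, and is again a probability vector. Let $M_\tau$ be the terminal value.

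The weights in period $v$ are bounded by $C2^{-v}/H$. Azuma's maximal inequality, applied to the polynomial coefficients, shows that a given martingale is stopped with probability at most $Ce^{-cH}$. There are polynomially many tokens, so with high probability all are completed and none is stopped. In that case \eqref{eq:weights} gives $|M_\tau-G_\tau|\le C2^{-H}$ on $I_\tau$ for all $\tau$.

At each time at most one of the martingales moves, and which one is known before the digit is drawn. Products over distinct tokens are therefore martingales. For any set of tokens and any fixed $x_\tau\in I_\tau$ and digits $y_\tau$, this gives
\begin{equation}\label{eq:product}
\E\prod_\tau M_\tau(x_\tau)_{y_\tau}=\prod_\tau g_\tau(x_\tau)_{y_\tau}.
\end{equation}

Now run Step 3 with $M_\tau$ in place of $G_\tau$, whether or not $\tau$ was completed, and use $g_p$ when a cell has run out of tokens. A target path determines which token is used at each step, and no token is used twice. By \eqref{eq:product}, the output has exactly the law of the \emph{ideal target}, in which a digit that uses token $\tau$ at $x$ is drawn from $g_\tau(x)$. By \eqref{eq:taylor}, the ideal target is within $o(1)$ of the true target in total variation.

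When $\hat p$ is accurate, (R2) shows that with high probability the true target visits each direct $J$ at most $(1+\eta)d(J)$ times and each indirect $J$ at most $2d(J)$ times. So tokens run out with probability $o(1)$, also for the ideal target. Outside events of probability $o(1)$, the modified and actual procedures can therefore be coupled with error $C2^{-H}$ at each of polynomially many steps. All the bounds are uniform in $p\in\cP_n$.
\end{proof}

\subsection*{A Decision Problem that Separates the Experiments}

\begin{proposition}\label{prop:low}
Suppose that the source is autonomous and that $\cP_n$ contains a ball of radius $n^{-o(1)}$ about $p=p_n$. If $s\log(m/n)\le\gamma_s(p)\log n-4\eta\lambda$ for a fixed $\eta>0$, then $\delta(\cR,\cR')\to1$.
\end{proposition}

\begin{proof}
Here $a$, $d$ and $\ell$ are evaluated at $p$.

\medskip\noindent\emph{Step 1: cells with too little supply.}
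We find a number $N\ge n^c$ and a family $\mathcal C$ of $K\ge n^c$ cells, of a common level $k\asymp\log n$, such that
\begin{equation}\label{eq:family}
a(I)\le e^{-\eta}d(I),\quad N\le d(I)\le2N\quad(I\in\mathcal C),\qquad KNb^{-2\beta k}\ge n^c .
\end{equation}
Let $\gamma=\gamma_s(p)$ and let $\zeta>0$ be a small constant. We first construct a family $\mathcal C_0$ of cells of some level $k_0$ with
\begin{equation}\label{eq:family0}
s\log\frac mn+sS_{k_0}\log p\le-3\eta\lambda\ \text{ on these cells},\qquad
\#\mathcal C_0\,ne^{-k_0B}\ge n^\zeta,\qquad b^{k_0}\le n^{1/(2\beta)}.
\end{equation}
If $\gamma<\eta\varepsilon$, take $k_0=0$ and $\mathcal C_0=\{[0,1)\}$.

Otherwise, $\psi=-s\gamma^{-1}\log p$ satisfies $|\psi|\le1/\eta$ and $\Pi(\psi)=B$. Let $j=\lceil\sqrt{\log n}\rceil$. By Lemma~\ref{lem:gibbs}(b), $S_j\psi$ oscillates by $O(\log\log n)$ on each cell of level $j$. Sort these cells into $O(j)$ classes by the integer part of $\inf S_j\psi$. By \eqref{eq:part}, on the cells of some class $\mathcal W$,
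\[
S_j\psi\ge E-O(\log\log n),\qquad E:=jB-\log\#\mathcal W\in[2\beta j\log b,\ jB].
\]
Let $v=\lfloor(1-\zeta)\log n/E\rfloor$ and $k_0=vj$. Let $\mathcal C_0$ consist of the cells whose digit strings are concatenations of $v$ strings from $\mathcal W$. On these cells $S_{k_0}\psi\ge(1-2\zeta)\log n$. Since $\gamma\log n\le C\lambda$, the first inequality in \eqref{eq:family0} holds for small $\zeta$. The other two follow from $vE\le(1-\zeta)\log n$.

Now take all subcells lying $k_1=\lfloor\zeta\log n/(2B)\rfloor$ levels below $\mathcal C_0$, and put $k=k_0+k_1$. Their number $K'$ satisfies $K'\ge n^c$ and $K'ne^{-kB}\ge n^{\zeta/2}$. For small $\zeta$, \eqref{eq:ell} gives $\ell(I)\le-3\eta\lambda+k_1\varepsilon+O(\Delta)\le-\eta$ on each of them. In particular $d(I)\ge a(I)$, so $d(I)\ge n|I|\ge n^{1-1/(2\beta)-\zeta}$. Sort the cells into $O(\log n)$ dyadic classes by the size of $d(I)$ and keep the largest class. This proves \eqref{eq:family}.

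\medskip\noindent\emph{Step 2: perturbations.}
By Lemma~\ref{lem:gibbs}(c), there is a fixed $k_2$ such that the two extreme subcells $k_2$ levels below any cell carry at most a fraction $1-e^{-\eta/8}$ of its demand. Let $\chi:[0,1]\to[0,1]$ be smooth, compactly supported in $(0,1)$, and equal to one on $[b^{-k_2},1-b^{-k_2}]$. Let $\chi_I$ be its rescaling to $I$. For $\omega\in\{-1,1\}^{\mathcal C}$ and $x\in I\in\mathcal C$, define
\[
g_{p_\omega}(y\mid x)=g_p(y\mid x)\{1+\rho\,\omega_I\xi(x,y)\},\quad
\xi(x,y)=\chi_I(x)\frac{1\{y=0\}-1\{y=1\}}{g_p(y\mid x)},\quad
\rho^2=\frac{\log n}{KN}.
\]
Elsewhere set $\xi=0$ and $g_{p_\omega}=g_p$. Then $p_\omega$ is balanced and $\|p_\omega-p\|_\beta\le C\rho b^{\beta k}\le n^{-c}$, so $p_\omega\in\cP_n$. By Lemma~\ref{lem:gibbs}(d), passing from $p$ to $p_\omega$ changes the masses of cells of level $O(\log n)$ by a factor $1+o(1)$.

Let $f(x)=\sum_y\xi(x,y)^2g_p(y\mid x)$. On $I\in\mathcal C$ we have $f=\{1+o(1)\}f_I\chi_I^2$ for a constant $f_I\in[c,C]$. Put
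\[
V=\sum_{I\in\mathcal C}f_Id(I)\asymp KN,\qquad z^2=\rho^2V\asymp\log n .
\]
By (R2) and \eqref{eq:family}, the following hold with high probability under every $p_\omega$:
\begin{align}
&\textstyle\sum_if(X_i)\le\{e^{-\eta}+o(1)\}V&&\text{in the source},\label{eq:infoS}\\
&\textstyle\{e^{-\eta/8}-o(1)\}V\le\sum_if(X_i)\le\{1+o(1)\}V&&\text{in the target}.\label{eq:infoT}
\end{align}
Also, with high probability the target visits no cell of $\mathcal C$ more than $3N$ times.

The decision problem is to output a Euclidean unit vector $\mathbf v\in\mathbb R^{\mathcal C}$. The decision succeeds if $\langle\mathbf v,\omega\rangle\ge e^{-\eta/4}z$.

\medskip\noindent\emph{Step 3: the source fails.}
By autonomy, the log-likelihood ratio of $p_\omega$ to $p$ is the sum of the terms $\log\{1+\rho\,\omega_I\xi(X_i,Y_i)\}$ over visits $X_i\in I\in\mathcal C$. Under $p_\omega$, such a term has conditional mean $\frac12\rho^2f(X_i)\{1+O(\rho)\}$ and conditional variance at most $C\rho^2f(X_i)$. Stop the sum when $\sum_if(X_i)$ exceeds $V$. Chebyshev's inequality and \eqref{eq:infoS} then show that the log-likelihood ratio is at most $\frac12\{e^{-\eta}+o(1)\}z^2$ with high probability.

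Let $\omega$ be uniformly distributed. If the data are drawn under $p$, any randomized decision is independent of $\omega$, and Hoeffding's inequality bounds its success probability by $\exp(-\frac12e^{-\eta/2}z^2)$. Changing measure, its average success probability under the laws $p_\omega$ is at most
\[
o(1)+\exp\big[\tfrac12\{e^{-\eta}-e^{-\eta/2}+o(1)\}z^2\big]\longrightarrow0 .
\]

\medskip\noindent\emph{Step 4: the target succeeds.}
Let $T_I$ and $F_I$ be the sums of $\xi(X_i,Y_i)$ and of $f(X_i)$ over the visits to $I$, using at most the first $3N$. Under $p_\omega$,
\[
T_I=\rho\,\omega_IF_I+Z_I,
\]
where the $Z_I$ are terminal values of martingales. Each has at most $3N$ bounded increments, and no two move at the same time. Hence $\E\langle Z,\omega\rangle^2\le CKN=o(\rho^2V^2)$. By \eqref{eq:infoT}, with high probability
\[
\langle T,\omega\rangle\ge\{e^{-\eta/8}-o(1)\}\rho V .
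\]
The drift vector has squared norm $\rho^2\sum_IF_I^2\le CN\log n=o(V)$. The compensator of $\|Z\|^2$ is at most $\sum_IF_I$. The difference between $\|Z\|^2$ and its compensator is a martingale, to whose variance the $l$th visit to a cell contributes at most $Cl$. Its total variance is thus at most $CKN^2=o(V^2)$. Therefore $\|T\|^2\le\{1+o(1)\}V$ with high probability, and $\mathbf v=T/\|T\|$ succeeds with high probability.

If some kernel reproduced the target within $1-c$ for every $\omega$, composing it with this rule would give a source decision with success probability at least $c-o(1)$. This contradicts Step 3.
\end{proof}

\subsection*{Proof of Theorems \ref{thm:main} and \ref{thm:pool}}

We may decrease $\eta$. For a single observation, $\cE_m$ is obtained from $\cE_{m+1}$ by dropping a digit, so it is enough to treat values of $m$ for which the hypothesis is an equality up to rounding. For small $\eta$, \eqref{eq:lip} then gives $\log m\asymp\log n$. Thus Lemma~\ref{lem:record} applies in both theorems. Since $\lambda_n\ge1$, replacing $m$ by $\{1+o(1)\}m$ only requires a further decrease of $\eta$.

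For (a), apply Proposition~\ref{prop:up} to the pair $(\cR^{\rm low},\cF_n)$ if $s=+1$, and to $(\cF_n,\cR^{\rm up})$ if $s=-1$. The triangle inequality for deficiencies gives the claim.

For (b), put $t=(\log n)^{-2}$ and choose $p'\in\cP_n$ with $\gamma_s(p')\ge\gamma_s(\cP_n)-t$. Let $p''$ be the center of the given ball, and let $p=(1-t)p'+tp''$. By convexity, $\cP_n$ contains a ball of radius $n^{-o(1)}$ about $p$. By \eqref{eq:lip}, $\gamma_s(p)\log n=\gamma_s(\cP_n)\log n+o(1)$. Apply Proposition~\ref{prop:low} to $(\cR^{\rm up},\cF_n)$ if $s=+1$, and to $(\cF_n,\cR^{\rm low})$ if $s=-1$. The claim follows from
\[
\delta(\cR^{\rm up},\cF_n)\le\delta_+(m,n)+o(1),\qquad
\delta(\cF_n,\cR^{\rm low})\le\delta_-(m,n)+o(1).
\]
This completes the proof. \qed

\subsection*{Proof of Corollaries \ref{cor:fixed} and \ref{cor:window}}

For a fixed class, $\lambda_n=O(\log n)$, and a class with nonempty interior contains some $p\ne1$. Corollary~\ref{cor:fixed} follows from Theorem~\ref{thm:main}.

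In Corollary~\ref{cor:window}(a), $\lambda_n=O(1)$ and $\log n\cdot\log(1+f/\log n)\to f$ uniformly. Hence $\gamma_\pm(\cP_n)\log n\to\Gamma_\pm$, and \eqref{eq:rate} applies.

In (b), the class is convex and contains a ball of radius $c\epsilon_n$ about $1$. We have $\lambda_n\le1+C\epsilon_n\log n$ and $\gamma_\pm(\cP_n)\le C\epsilon_n$. For a lower bound, take $p$ constant on each cell of level one and equal to $1\mp c\epsilon_n$ on the first, and take for $\nu$ the point mass at $0$. This gives $\gamma_\pm(\cP_n)\ge c\epsilon_n$, and the claim follows from \eqref{eq:rate}. \qed

\subsection*{Proof of Theorem \ref{thm:test}}

Let $\cP_n=\{p\in\cH:\|\log p\|_\infty\le(\log n)^{-2}\}$. Then $\lambda_n\to1$ and $\gamma_\pm(\cP_n)\log n\to0$. By Theorem~\ref{thm:main}(a), both $\delta(\cE_{n'},\cF_n)$ and $\delta(\cF_{n'},\cE_n)$ tend to zero over $\cP_n$ when $n'=\lceil(1+\eta)n\rceil$, for every fixed $\eta>0$. This remains true if $\eta=\eta_n$ tends to zero slowly enough.

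From the available data, compute the estimator $\hat p$ of Lemma~\ref{lem:pilot} for the whole class $\cH$, using Lemma~\ref{lem:record} when the data are digits. Reject if $\|\log\hat p\|_\infty>\frac12(\log n)^{-2}$. Otherwise apply $\varphi_n$ to the simulated data. The first step rejects with probability $o(1)$ under $p=1$, and with high probability on $\cH\setminus\cP_n$. On $\cP_n$, the test $\varphi_n$ applied to the simulated data has rejection probability $\E_p\varphi_n+o(1)$, uniformly in $p$. Both inequalities follow. \qed

\end{document}
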